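# A SHORT PROOF OF THE MOMENT INEQUALITIES FOR SYMMETRIC STATISTICS OF I.I.D. OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Ibragimov and Sharakhmetov [1] found two-sided bounds for the $p$-th moments of the statistics

$$T_n=\sum_{1\le i_1<\dots<i_m\le n}Y(X_{i_1},\dots,X_{i_m})$$

of independent identically distributed (i.i.d.) observations, when the symmetric kernel $Y$ is nonnegative ($p\ge1$) or completely degenerate ($p\ge2$). Their proof uses martingale inequalities, an induction on $m$, and an induction on $p$ that passes through auxiliary statistics of order up to $2m-2$.

The simplest earlier proof of these two-sided bounds known to us is that of Giné, Latała and Zinn [2]. It has four inputs: Rosenthal's inequality, symmetrization, Khintchine's inequality, and the decoupling theorem [3]. For upper bounds, Ritzwoller and Syrgkanis [4] replace the last input by an average over random partitions and keep the others. Giraudo [5] derives upper bounds from deviation inequalities for martingales in Banach spaces.

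This note proves all three theorems of [1], with explicit constants, using none of these tools. The upper and lower bounds for degenerate kernels come from one exact identity, formula (10) below, and the other two theorems then take a few lines. Beyond elementary calculus, only the inequalities of Hölder and Jensen are needed. Even the classical case $m=1$ is not assumed.

We keep the setting of [1]. The variables $X_1,\dots,X_n$ are i.i.d. with values in an arbitrary measurable space, and $1\le m\le n$. For $p\ge 1$, a real measurable function $Y$ of $m$ arguments belongs to $F(p)$ if $E|Y(X_1,\dots,X_m)|^p<\infty$ and

$$Y(X_{\pi(1)},\dots,X_{\pi(m)})=Y(X_1,\dots,X_m)\quad\text{a.s. for every permutation }\pi. \tag{1}$$

It belongs to $G(p)$ if, in addition,

$$E\big(Y(X_1,\dots,X_m)\mid X_1,\dots,X_{m-1}\big)=0\quad\text{a.s.} \tag{2}$$

For nonnegative $Y\in F(p)$ write

$$M_k(Y,p)=E\big[E(Y(X_1,\dots,X_m)\mid X_1,\dots,X_k)^p\big],\qquad \psi_n(Y,p)=\max_{0\le k\le m}n^{p(m-k)+k}M_k(Y,p),$$

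with no conditioning when $k=0$. We use the convention $0^0=1$.

**Theorem 1.** *For $p\ge1$ and every nonnegative $Y\in F(p)$,*

$$m^{-pm}\,\psi_n(Y,p)\le ET_n^p\le(4p)^{2pm}\,\psi_n(Y,p). \tag{3}$$

**Theorem 2.** *For $p\ge2$ and every $Y\in G(p)$,*

$$(2\sqrt m)^{-pm}\,\psi_n(Y^2,p/2)\le E|T_n|^p\le(2p)^{pm}\,\psi_n(Y^2,p/2). \tag{4}$$

**Theorem 3.** *For $p\ge2$ and every $Y\in G(p)$, the sum $Q_n=\sum_{1\le i_1<\dots<i_m\le n}Y^2(X_{i_1},\dots,X_{i_m})$ satisfies*

$$(4p\sqrt m)^{-pm}\,EQ_n^{p/2}\le E|T_n|^p\le(2p\sqrt m)^{pm}\,EQ_n^{p/2}. \tag{5}$$

**Remark.** Several ingredients below are borrowed. Pairing a sum with its $(p-1)$-th power and removing one observation is a device from Stein's method; see Chatterjee [6] and Götze, Naumov and Tikhomirov [7]. Lemma 1 is a standard vector inequality from the theory of the $p$-Laplacian [8], and we include its proof. Treating partial sums as $L^2$-valued variables is suggested in [2, end of Section 2.2], and a similar enlargement of the space is used in [5]. The use of random signs to link nonnegative and degenerate kernels is classical. The contribution here is to combine these ideas with the permutation symmetry of $T_n$, which gives a two-sided recursion (Lemma 2) for the original, undecoupled statistic.

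The argument uses the common distribution and the common kernel assumed in [1]. The results of [2] also allow different distributions and kernels, and include constants of the optimal order in $p$, which we do not claim.

We now set up the recursion. Put $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. For $I=\{i_1<\dots<i_m\}\subseteq[n]$ let $Y_I=Y(X_{i_1},\dots,X_{i_m})$, and define

$$U_k=\sum_{I\supseteq[k]}Y_I,\qquad k=0,\dots,m.$$

Thus $U_0=T_n$ and $U_m=Y_{[m]}$. The sum $U_k$ has $N_k=\binom{n-k}{m-k}$ terms, and

$$\frac nm\le\lambda_k:=\frac{N_{k-1}}{N_k}=\frac{n-k+1}{m-k+1}\le n,\qquad N_k=\lambda_{k+1}\cdots\lambda_m\ge\Big(\frac nm\Big)^{m-k}. \tag{6}$$

Let $Y\in F(p)$ and $1\le k\le m$. Suppose that $W\in L^{p/(p-1)}$ is a function of the sample that is a.s. invariant under permutations of $X_k,\dots,X_n$. These permutations preserve the law of the sample and act transitively on the $m$-sets $I\supseteq[k-1]$. By (1), $E(WY_I)$ is therefore the same for all such $I$. Counting terms gives

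$$E(WU_{k-1})=\lambda_k\,E(WU_k). \tag{7}$$

For $S\subseteq[n]$, let $E_S$ denote integration over the variables $X_i$, $i\in S$, with the others held fixed, and write $E_i=E_{\{i\}}$. For $p\ge2$ and a function $V\in L^p$ of the sample, put

$$|V|_S=(E_SV^2)^{1/2},\qquad \|V\|_S=(E|V|_S^p)^{1/p}.$$

Then $\|V\|_\emptyset$ is the usual $L^p$ norm, and $\|V\|_S\le\|V\|_\emptyset$ by Jensen's inequality. Together with Hölder's inequality, this makes all expectations below finite.

**Lemma 1.** *Let $p\ge2$, and let $u=r+d$ in a real Hilbert space with norm $|\cdot|$. Then*

$$2^{1-p}|d|^p\le\big\langle|u|^{p-2}u-|r|^{p-2}r,\ d\big\rangle\le p\big(3|r|^{p-2}|d|^2+(2p)^{p-2}|d|^p\big). \tag{8}$$

*Proof.* Denote the inner product by $\Delta$, and let $s=\max(|u|,|r|)$, $t=\min(|u|,|r|)$. From $2\langle u,r\rangle=s^2+t^2-|d|^2$ we get

$$2\Delta=(s^{p-2}+t^{p-2})|d|^2+(s^{p-2}-t^{p-2})(s+t)(s-t).$$

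Here $0\le s-t\le|d|$ and

$$0\le(s^{p-2}-t^{p-2})(s+t)\le2(s^{p-1}-t^{p-1})\le2(p-1)s^{p-2}|d|.$$

Hence $\frac12s^{p-2}|d|^2\le\Delta\le p\,s^{p-2}|d|^2$. The lower bound follows from $s\ge|d|/2$. For the upper bound use $s\le|r|+|d|$. If $|d|\le|r|/p$, then $s^{p-2}\le3|r|^{p-2}$, and otherwise $s\le2p|d|$. ∎

**Lemma 2.** *Let $p\ge2$, $Y\in G(p)$, $1\le k\le m$ and $S\subseteq[k-1]$. Then*

$$\frac12\Big(\frac nm\Big)^{1/p}\|U_k\|_S\le\|U_{k-1}\|_S\le2p\,\max\big(n^{1/p}\|U_k\|_S,\ n^{1/2}\|U_k\|_{S\cup\{k\}}\big). \tag{9}$$

*Proof.* Write $U=U_{k-1}$, $D=U_k$ and $R=U-D$. The sum $R$ consists of the terms of $U$ with $k\notin I$, so neither $R$ nor $|R|_S$ depends on $X_k$. Also $E_kD=0$ by (1) and (2). Consequently

$$E\big(|R|_S^{p-2}RD\big)=0.$$

Since $S\subseteq[k-1]$, the variable $W=|U|_S^{p-2}U$ is symmetric in $X_k,\dots,X_n$. Applying $E_S$ first shows that $E(WU)=\|U\|_S^p$. Thus (7) yields

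$$\|U\|_S^p=\lambda_k\,E\,E_S\Big[\big(|U|_S^{p-2}U-|R|_S^{p-2}R\big)D\Big]. \tag{10}$$

With the variables outside $S$ fixed, $E_S[\,\cdots]$ is the inner product in (8), taken in the space of square integrable functions of $(X_i)_{i\in S}$. For $S=\emptyset$ this space is the real line. The left side of (8), with $\lambda_k\ge n/m$, now gives the left side of (9).

For the right side, note that $R=E_kU$. By Jensen's inequality $|R|_S^2\le E_k|U|_S^2$, and hence $\|R\|_S\le\|U\|_S$. Integrating first over $X_k$ and then using Hölder's inequality, we find

$$E\big(|R|_S^{p-2}|D|_S^2\big)=E\big(|R|_S^{p-2}|D|_{S\cup\{k\}}^2\big)\le\|U\|_S^{p-2}\|D\|_{S\cup\{k\}}^2.$$

So (10), the right side of (8), and $\lambda_k\le n$ give

$$\|U\|_S^p\le2pn\,\max\big(3\|U\|_S^{p-2}\|D\|_{S\cup\{k\}}^2,\ (2p)^{p-2}\|D\|_S^p\big).$$

Therefore either $\|U\|_S^2\le6pn\|D\|_{S\cup\{k\}}^2$ or $\|U\|_S^p\le(2p)^{p-1}n\|D\|_S^p$. As $6p\le(2p)^2$, each case implies the right side of (9). ∎

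Theorem 2 is proved first, since the other two are derived from it.

<u>Proof of Theorem 2.</u> Start from $\|T_n\|_\emptyset=\|U_0\|_\emptyset$ and apply the right side of (9) for $k=1,\dots,m$ in turn. Step $k$ either keeps the current set $S$, at the cost of a factor $2p\,n^{1/p}$, or adds $k$ to it, at the cost of a factor $2p\,n^{1/2}$. In both cases the new set lies in $[k]$, as the next step requires. We end with a set $S\subseteq[m]$, of size $m-j$ say, for which

$$E|T_n|^p\le(2p)^{pm}\,n^{p(m-j)/2+j}\,\|Y_{[m]}\|_S^p.$$

By (1), $\|Y_{[m]}\|_S^p=M_j(Y^2,p/2)$. This proves the upper bound.

For the lower bound fix $0\le k\le m$. Applying the left side of (9) $k$ times with $S=\emptyset$ gives

$$E|T_n|^p\ge2^{-pk}(n/m)^k\,E|U_k|^p.$$

If $I\ne J$ are $m$-sets containing $[k]$, take $i\in I\setminus J$. Then $i>k$ and $E_i(Y_IY_J)=0$. It follows that

$$E(U_k^2\mid X_1,\dots,X_k)=N_k\,E(Y_{[m]}^2\mid X_1,\dots,X_k),$$

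and Jensen's inequality gives $E|U_k|^p\ge N_k^{p/2}M_k(Y^2,p/2)$. By (6),

$$E|T_n|^p\ge2^{-pk}(n/m)^{p(m-k)/2+k}M_k(Y^2,p/2).$$

Since $p(m-k)/2+k\le pm/2$, maximizing over $k$ completes the proof of (4). ∎

<u>Proof of Theorem 1.</u> Now $U_{k-1}\ge U_k\ge0$, so (7) with $W=U_{k-1}^{p-1}$ gives $EU_{k-1}^p\ge\lambda_kEU_k^p$. Iterate this, apply Jensen's inequality conditionally on $X_1,\dots,X_k$, and use (6). For every $0\le k\le m$ we obtain

$$ET_n^p\ge(n/m)^kEU_k^p\ge(n/m)^kN_k^p\,M_k(Y,p)\ge m^{-pm}\,n^{p(m-k)+k}M_k(Y,p).$$

For the upper bound, let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric random signs, independent of the sample. With respect to the i.i.d. pairs $(X_i,\varepsilon_i)$, the kernel

$$Z=\varepsilon_1\cdots\varepsilon_m\sqrt{Y(X_1,\dots,X_m)}$$

belongs to $G(2p)$, and $Z^2=Y$ does not depend on the signs. Let $T_n'$ be the statistic with kernel $Z$. Products of signs over distinct sets are orthogonal, so $E\big((T_n')^2\mid X_1,\dots,X_n\big)=T_n$. Jensen's inequality and Theorem 2 with exponent $2p$ give

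$$ET_n^p\le E|T_n'|^{2p}\le(4p)^{2pm}\,\psi_n(Y,p).$$

This proves (3). ∎

<u>Proof of Theorem 3.</u> For the nonnegative kernel $Y^2\in F(p/2)$, inequality (3) reads

$$m^{-pm/2}\,\psi_n(Y^2,p/2)\le EQ_n^{p/2}\le(2p)^{pm}\,\psi_n(Y^2,p/2).$$

Eliminating $\psi_n(Y^2,p/2)$ between this and (4) leaves (5). ∎

## REFERENCES

1. R. Ibragimov, Sh. Sharakhmetov. Moment inequalities for symmetric statistics (in Russian). arXiv preprint, May 2000.
2. E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, Progr. Probab. 47, Birkhäuser, 2000, 13–38. arXiv:math/0003228.
3. V. H. de la Peña, S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23 (1995), 806–816.
4. D. M. Ritzwoller, V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860, version of July 2026.
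5. D. Giraudo. Deviation and moment inequalities for Banach-valued U-statistics. arXiv:2405.01902.
6. S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138 (2007), 305–321.
7. F. Götze, A. A. Naumov, A. N. Tikhomirov. Moment inequalities for linear and nonlinear statistics. *Teor. Veroyatn. Primen.* 65 (2020), no. 1, 3–22.
8. P. Lindqvist. *Notes on the Stationary p-Laplace Equation.* Springer, 2019.

---

**Abstract.** We give an elementary proof, with explicit constants, of the two-sided moment inequalities of Ibragimov and Sharakhmetov for U-statistics of any order in i.i.d. observations. The kernel is symmetric, has a finite $p$-th moment, and is either nonnegative ($p\ge1$) or completely degenerate ($p\ge2$). The proof uses no decoupling, no martingale inequalities, and neither of the classical inequalities of Khintchine and Rosenthal.
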